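# The Distance between Unawareness and Existential Fairness in Constrained Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are tied together by constraints, a classifier can reproduce a protected feature without reading it. Existential fairness, introduced by Cooper and Bousdira, is designed to detect this: every decision must have a prime-implicant explanation free of protected features. They showed that it is strictly stronger than fairness through unawareness (FTU).

We determine how much stronger it is. Suppose that $m\ge2$ boolean unprotected features share constraints with protected features, and that $r$ others are unconstrained. For a fixed number of classes and any distribution on instances, every FTU classifier can be made existentially fair by changing a fraction
$$O\!\left(\frac1{m+r}\Big(1+\frac{m}{\log(2+r/m)}\Big)\right)$$
of its decisions. We prove a matching lower bound for all $m$ and $r$. Thus the worst-case distance between the two notions vanishes exactly when $r/m\to\infty$.

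In particular, an existentially fair classifier can agree with a protected feature on all but an exponentially small fraction of instances. Universal fairness, by contrast, can remain at distance $1/2$ from FTU for every $r$.

## 1 Introduction

Automated decisions about people are expected not to rest on characteristics such as gender or race. The simplest formal version of this expectation is fairness through unawareness (FTU): the outcome must be a function of the unprotected features. Its familiar weakness is that these features may encode the protected ones [7].

Formal explanations offer another test. Without constraints, a classifier satisfies FTU exactly when its prime-implicant explanations avoid the protected features [6, 8]. Cooper and Amgoud [4] adapted these explanations to constrained feature spaces. Cooper and Bousdira [5] then called a classifier *existentially fair* if each decision has such an explanation without protected features, and *universally fair* if no such explanation contains one. Both notions coincide with FTU when no constraint joins a protected feature to an unprotected one [5, Theorem 1]. Otherwise they can be stricter. For instance, existential fairness rejects a classifier which outputs a protected feature that is the exclusive-or of two unprotected ones [5, Example 8].

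These results say whether the notions differ, but not by how much. One would like existential fairness to reject a discriminatory classifier even after a few of its decisions have been altered. The example just mentioned already shows that this can fail.

**Example 1.** Let $p$ be protected, with the constraint $p\equiv a_1\oplus a_2$. Let $z_1,\dots,z_r$, with $r\ge2$, be further boolean features that occur in no constraint. The classifier $\kappa=p$ satisfies FTU, yet none of its decisions has a fair prime-implicant explanation. Now let
$$\kappa'\ \equiv\ a_1\oplus a_2\oplus[z_1=\dots=z_r=a_1],$$
where $[\cdot]$ denotes a truth value. This classifier equals $p$ on all but four of the $2^{r+2}$ instances. We will see in Section 3 that it is existentially fair.

We study this phenomenon for arbitrary constraints, classifiers and distributions. Our main result, Theorem 1, determines up to a constant factor how many decisions must be changed, in the worst case, to pass from FTU to existential fairness. Its upper bound extends the equivalence of these two notions, in approximate form, to spaces with constraints between protected and unprotected features. Its lower bound shows that this extension cannot be improved.

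Making an unfair model look fair is known as fairwashing. Well-known methods exploit the choice of a surrogate model [1] or the behaviour of the model away from the data manifold [2]. Neither is available here, since prime-implicant explanations are exact and depend only on feasible instances.

The closest technical precedent is the theorem of Blais and Tan [3] that every boolean function of $n$ variables is $\varepsilon$-close to a DNF of width $c_\varepsilon n$, with $c_\varepsilon<1$. We borrow their idea of overwriting the interior of a Hamming ball and joining points on its surface to the centre by subcubes. Our setting requires more. Every instance of every class needs a subcube, including the overwritten instances, and no explanation using protected features may extend that subcube to other values of the features they constrain.

Section 2 fixes notation and Section 3 gives a criterion for a decision to be fair. Sections 4 and 5 prove the upper bounds and Section 6 the lower bounds. Section 7 combines them. Sections 8 and 9 discuss consequences and open questions.

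## 2 Preliminaries

We use the definitions of [5]. There are finitely many features, each with a finite domain. They are divided into protected features $\mathcal P$ and unprotected features $\mathcal N$. The *instances* are the assignments satisfying a set $\mathcal C$ of constraints, and they form a non-empty set $\mathbb F[\mathcal C]$. A classifier is a function $\kappa:\mathbb F[\mathcal C]\to\mathbb Z_k$, where $k\ge2$ is the number of classes. Logarithms are to base 2.

Fix an instance $x$. The *coverage* of a set $S$ of features is
$$\mathrm{cov}(S)=\{y\in\mathbb F[\mathcal C]:y_S=x_S\}.$$
The set $S$ is a *weak AXp* (abductive explanation) of the decision at $x$ if $\kappa$ is constant on $\mathrm{cov}(S)$. An *AXp* is an inclusion-minimal weak AXp. We say that $S$ *subsumes* $T$ if $\mathrm{cov}(S)\supseteq\mathrm{cov}(T)$, and *strictly* so if the inclusion is proper. A *PI-explanation* is an AXp that no AXp strictly subsumes. A set of features is *fair* if it is contained in $\mathcal N$.

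**Definition 1** ([5]). A classifier satisfies *FTU* if instances that agree on $\mathcal N$ receive the same class. It is *existentially fair* if each decision has a fair PI-explanation. It is *universally fair* if all PI-explanations of all decisions are fair.

Constant classifiers have all three properties. We will use the following facts repeatedly.

**Proposition 1.** *Consider any decision.*

1. *Every weak AXp is subsumed by a PI-explanation.*
2. *If a weak AXp $S$ subsumes a PI-explanation $T$, then $\mathrm{cov}(S)=\mathrm{cov}(T)$ and $S$ contains a PI-explanation.*

*Proof.* A weak AXp $S$ contains an AXp $S'$, which subsumes it. For (1), choose an AXp of maximal coverage among those subsuming $S$. For (2), we have $\mathrm{cov}(T)\subseteq\mathrm{cov}(S)\subseteq\mathrm{cov}(S')$. These sets are equal because $T$ is a PI-explanation. An AXp strictly subsuming $S'$ would then strictly subsume $T$, so $S'$ is a PI-explanation. ∎

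Our bounds involve two parameters of the feature space.

**Definition 2.** An unprotected feature is *linked* if it occurs in a constraint together with a protected feature. The *profile* of an instance is its assignment to the linked features. A feature is *free* if it is unprotected, boolean and occurs in no constraint. An *$(m,r)$-space* is a constrained feature space with at most $2^m$ profiles and with $r$ free features.

For example, a space with $m$ boolean linked features and $r$ free features is an $(m,r)$-space. There may be any number of protected features. There may also be any number of other unprotected features, constrained arbitrarily among themselves and with the linked ones.

Let $A$ be the set of profiles. We write an instance as $(\pi,a,\xi,z)$, where $\pi$ is its protected part, $a\in A$ is its profile, $z\in\{0,1\}^r$ is its free part and $\xi$ is the rest. An FTU classifier can then be written $\kappa(a,\xi,z)$.

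**Definition 3.** For a distribution $\mu$ on $\mathbb F[\mathcal C]$, let $\mathrm{dist}_\mu(\kappa,\kappa')=\Pr_{x\sim\mu}[\kappa(x)\ne\kappa'(x)]$. The *price of existential fairness* is
$$\Delta_k(m,r)=\sup\ \min_{\kappa'}\ \mathrm{dist}_\mu(\kappa,\kappa').$$
The supremum is over $(m,r)$-spaces, FTU classifiers $\kappa$ and distributions $\mu$. The minimum is over existentially fair classifiers $\kappa'$. Both classifiers take values in $\mathbb Z_k$.

No statistical independence is assumed. Under $\mu$, a free feature may be correlated with any other feature.

## 3 Fair Decisions from Private Subcubes

A *subcube* of $\{0,1\}^r$ is obtained by fixing some coordinates. Its *dimension* is the number of coordinates left unfixed.

**Definition 4.** Let $\kappa'$ satisfy FTU and let $x=(\pi,a,\xi,z)$ have class $c$. A subcube $H\ni z$ is *private* for $x$ if

1. $\kappa'(a,\xi,\cdot)$ is identically $c$ on $H$, and
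2. for every pair $(b,\xi')$ that occurs in an instance and has $b\ne a$, the function $\kappa'(b,\xi',\cdot)$ is not identically $c$ on $H$.

**Proposition 2.** *If $\kappa'$ satisfies FTU and $x$ has a private subcube, then the decision at $x$ has a fair PI-explanation.*

*Proof.* Let $S$ consist of all unprotected features except those that vary in $H$. By condition (1), $S$ is a weak AXp. Let $T$ be a PI-explanation subsuming $S$. Then $T$ contains no feature that varies in $H$. So if $T$ covers $(\pi',b,\xi',z')$, it also covers $(\pi',b,\xi',w)$ for every $w\in H$. Condition (2) forces $b=a$.

Let $T'$ be the union of $T\cap\mathcal N$ and the set of linked features. Every instance covered by $T$ has profile $a$, so $T'$ subsumes $T$.

We claim that $T'$ is a weak AXp. Take $y=(\pi',a,\xi',z')\in\mathrm{cov}(T')$ and put $y^\circ=(\pi,a,\xi',z')$. Constraints involving a protected feature hold at $y^\circ$ because they hold at $x$. All other constraints hold at $y^\circ$ because they hold at $y$. Hence $y^\circ$ is an instance. It is covered by $T$ and so has class $c$. By FTU, $y$ has class $c$ too.

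By Proposition 1(2), the fair set $T'$ contains a PI-explanation. ∎

**Example 2.** We can now verify Example 1. Consider first an instance $(a,z)$ whose decision was not reversed. Then $z_i\ne a_1$ for some $i$. Let $H$ fix only coordinate $i$, to the value $z_i$.

- Profile $a$ has no reversed decision in $H$.
- The complementary profile has the same value of $p$, and its reversed decision lies in $H$.
- The other two profiles have the opposite value of $p$. Since $|H|\ge2$, each has an unreversed decision in $H$.

Thus $H$ is private.

Now consider a reversed decision. Flipping $a_1$, and hence $p$, gives an unreversed decision of the same class. So $\mathcal N\setminus\{a_1\}$ is a weak AXp covering both values of $p$. A PI-explanation subsuming it cannot contain $p$, and is therefore fair.

## 4 Repairing Classifiers that Ignore the Free Features

To generalise Example 1, we give each profile its own sparse set of exceptions.

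**Proposition 3.** *Let $|A|\le2^m$, let $t\ge1$ be an integer, and put $s=6(2m+t)$. There are sets $I_a\subseteq\{1,\dots,s\}$ and random sets $R_a\subseteq\{0,1\}^s$, for $a\in A$, such that $\Pr[u\in R_a]=2^{-t}$ for all $u$ and $a$. Moreover, in every outcome:*

1. *membership in $R_a$ depends only on the coordinates in $I_a$;*
2. *for $b\ne a$, every subcube fixing exactly the coordinates in $I_a$ meets both $R_b$ and its complement.*

*Proof.* Choose the sets $I_a$ independently and uniformly. Let $G_a$ be a $t\times s$ matrix over $\mathrm{GF}(2)$ whose columns in $I_a$ are independent and uniform, and whose other columns are zero.

Fix $a\ne b$ and a non-zero $\lambda\in\mathrm{GF}(2)^t$. A coordinate $i$ satisfies both $i\in I_b\setminus I_a$ and $(\lambda^{\top}G_b)_i=1$ with probability $1/8$, independently for each $i$. Since $(7/8)^6<1/2$, we have $2^{2m+t}(7/8)^s<1$. By the union bound, we can fix the sets and matrices so that such a coordinate exists for all $a\ne b$ and all $\lambda\ne0$. The columns of $G_b$ outside $I_a$ then span $\mathrm{GF}(2)^t$.

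Now choose $\theta_a\in\mathrm{GF}(2)^t$ uniformly and let $R_a=\{u:G_au=\theta_a\}$. The probability claim and (1) are immediate. For (2), the map $u\mapsto G_bu$ is onto on each of the subcubes in question. ∎

**Proposition 4.** *In an $(m,r)$-space with $r\ge6(2m+t)$, let $\kappa$ be an FTU classifier that does not depend on the free features. For every $\mu$ there is an existentially fair $\kappa'$ with $\mathrm{dist}_\mu(\kappa,\kappa')\le2^{-t}$.*

*Proof.* Let $u$ consist of the first $s$ coordinates of $z$. Put $\kappa'=\kappa+[u\in R_a]$, with addition in $\mathbb Z_k$. Given an instance with profile $a$, let $H$ vary exactly the coordinates of $u$ outside $I_a$. On $H$, the function $\kappa'(a,\xi,\cdot)$ is constant, whereas $\kappa'(b,\xi',\cdot)$ is non-constant whenever $b\ne a$. So $H$ is private, and $\kappa'$ is existentially fair in every outcome. The expected distance from $\kappa$ is $2^{-t}$. ∎

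This applies to $\kappa=p$ whenever a protected feature $p$ is determined by the unprotected ones.

## 5 Repairing Arbitrary Classifiers

A classifier that uses the free features need not be constant on any subcube of positive dimension. We must therefore create the subcubes as well as make them private.

### 5.1 Masks

We will overwrite a set of decisions chosen independently of the classifier.

**Definition 5.** A *mask* is a function $\omega:A\times\{0,1\}^r\to\mathbb Z_k\cup\{*\}$. A *witness* for $(a,z,c)$ is a subcube $H\ni z$ such that

1. $\omega(a,w)=c$ for all $w\in H\setminus\{z\}$, and
2. for each $b\ne a$, some $w\in H$ has $\omega(b,w)\notin\{c,*\}$.

The mask is *safe* if $(a,z,c)$ has a witness whenever $\omega(a,z)\in\{c,*\}$.

For an FTU classifier $\kappa$, define $\kappa^\omega(a,\xi,z)$ to be $\kappa(a,\xi,z)$ if $\omega(a,z)=*$, and $\omega(a,z)$ otherwise.

**Proposition 5.** *If $\kappa$ satisfies FTU and $\omega$ is safe, then $\kappa^\omega$ is existentially fair.*

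*Proof.* The classifier $\kappa^\omega$ satisfies FTU. If $\kappa^\omega(a,\xi,z)=c$, then $\omega(a,z)\in\{c,*\}$. A witness for $(a,z,c)$ is a private subcube for this instance, so Proposition 2 applies. ∎

### 5.2 Beacons

Most witnesses will join their instance to a nearby point at which its profile is classified differently from all other profiles.

For $y,\beta\in\{0,1\}^\ell$, let $\langle y,\beta\rangle$ be the smallest subcube containing both. A *beacon system* selects some points of $\{0,1\}^\ell$, called *beacons*, and gives each an *owner* in $A$. Let $\delta_a(y)$ be the least Hamming distance from $y$ to a beacon $\beta$ owned by $a$ such that $\langle y,\beta\rangle$ contains no other beacon. If there is no such $\beta$, let $\delta_a(y)=\infty$.

**Proposition 6.** *Let $m,h\ge1$ be integers with $|A|\le2^m$. Put $d=\lceil m/h\rceil+11$ and let $\ell\ge2^{h+1}d$. There is a random beacon system on $\{0,1\}^\ell$ such that, for all $a$ and $y$,*
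$$\Pr[y\text{ is a beacon}]\le2^{-11h},\qquad \Pr[\delta_a(y)>d]\le\frac14,\qquad \Pr[\delta_a(y)<d]\le\frac{32d}{\ell}.$$

*Proof.* Let $B=\binom\ell d$. Then $B\ge(\ell/d)^d\ge2^{d+m+11h}$. Choose the integer $q$ for which $8\le B2^{-q}<16$. Then $q>m$, so we may identify $A$ with a subset of $\mathrm{GF}(2)^q$.

Let $f:\mathrm{GF}(2)^\ell\to\mathrm{GF}(2)^q$ be a uniformly random affine map. Its values are uniform and pairwise independent. Declare $\beta$ to be a beacon with owner $f(\beta)$ whenever $f(\beta)\in A$. A given point is a beacon with probability at most
$$2^{m-q}\le\eta:=2^{4-d-11h}\le2^{-11h}.$$

Let $X$ count the beacons owned by $a$ at distance exactly $d$ from $y$. Its mean lies in $[8,16)$ and its variance is at most its mean. Chebyshev's inequality gives $\Pr[X=0]\le1/8$. By pairwise independence, the probability that one of these beacons $\beta$ has another beacon in $\langle y,\beta\rangle$ is at most $16\cdot2^d\eta=2^{8-11h}\le1/8$. If neither event occurs, then $\delta_a(y)\le d$.

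Finally, $\delta_a(y)<d$ requires a beacon owned by $a$ at distance less than $d$. Since $\ell\ge4d$,
$$\sum_{i<d}\binom\ell i\le B\sum_{j\ge1}\Big(\frac d{\ell-d}\Big)^j=\frac{Bd}{\ell-2d}\le\frac{2Bd}{\ell}.$$
Multiplying by $2^{-q}$ gives the last bound. ∎

### 5.3 A sparse safe mask

One beacon system may fail on a quarter of the points. We pass these points to a second block of coordinates of half the length, and so on. Our bound on the cost of using a block doubles at each step, while our bound on the chance of reaching it falls by a factor of four. Proposition 3 deals with the points that remain, and with the beacons themselves.

**Proposition 7.** *Let $m,h\ge1$ be integers with $|A|\le2^m$, and suppose that*
$$r\ \ge\ 7k\,4^h\big(\lceil m/h\rceil+11\big).\tag{1}$$
*There is a random mask $\omega$, safe in every outcome, such that*
$$\Pr[\omega(a,z)\ne*]\le67k\,4^{-h}\quad\text{for all }a,z.$$
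*Consequently $\Delta_k(m,r)\le67k\,4^{-h}$.*

*Proof.* **Construction.** Put $d=\lceil m/h\rceil+11$, $t=m+2h+1$ and $s=6(2m+t)$. Select the following disjoint blocks of coordinates of $z$:

- two blocks $u$ and $v$, each of length $s$;
- for each class $c$ and each $0\le j<h$, a block $y^{c,j}$ of length $\ell_j=2^{2h-j}d$.

We have $2s=36m+24h+12\le36hd\le9\cdot4^hd$. The total length is therefore at most $(2k+9)4^hd\le r$. Any other coordinates are ignored by the mask and kept fixed in all witnesses.

Take $I_a$ and $R_a$ from Proposition 3. Put $Z=\bigcup_aR_a$ and
$$\chi_a(u,v)=[u\in R_a]+[v\in R_a]\in\mathbb Z_k.$$
Since $\ell_j\ge2^{h+1}d$, we can equip the blocks $y^{c,j}$ with independent beacon systems from Proposition 6.

Given $(a,z)$ and a class $c$, let $j(c)$ be the least $j$ with $\delta_a(y^{c,j})\le d$. Call $c$ *stuck* if there is no such $j$. Call $c$ *inside* if $j(c)$ exists and $\delta_a(y^{c,j(c)})<d$. These properties depend only on $a$ and on the blocks belonging to $c$.

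Define $\omega(a,z)$ by the first applicable rule.

1. If some block $y^{c,j}$ is a beacon, take the first such block in a fixed order and let $o$ be its owner. Output $c+[a\ne o]+\chi_a(u,v)$.
2. If $u\in Z$, or $v\in Z$, or some class is stuck, output $\chi_a(u,v)$.
3. If some class is inside, output the least such class in the order $0,\dots,k-1$.
4. Output $*$.

**Safety.** Fix $(a,z)$. Let $H_u$ be the subcube through $z$ that varies exactly the coordinates of $u$ outside $I_a$. Define $H_v$ in the same way.

*Rule 1 applies.* Throughout $H_u$, rule 1 applies to every profile, with the same beacon. By Proposition 3, $\omega(a,\cdot)$ is constant on $H_u$, while $\omega(b,\cdot)$ takes two different class values for each $b\ne a$. So $H_u$ is a witness.

*Rule 2 applies.* If $v\in Z$, then rule 2 applies to every profile throughout $H_u$, and $H_u$ is a witness for the same reason. If $u\in Z$, use $H_v$.

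Otherwise $u,v\notin Z$ and some class is stuck for $a$. Then $\omega(a,\cdot)=0$ throughout $H_u$. For each $b\ne a$, the subcube $H_u$ contains a point whose $u$-block lies in $R_b$. At that point rule 2 gives profile $b$ the value 1. So $H_u$ is again a witness.

*Rule 3 or rule 4 applies.* Under rule 3, let $c=\omega(a,z)$. Under rule 4, let $c$ be any class. No class is stuck, so we may put $y=y^{c,j(c)}$ and choose a beacon $\beta$ attaining $\delta_a(y)\le d$. Let $H$ be the subcube through $z$ in which this block ranges over $\langle y,\beta\rangle$ and everything else is fixed.

When the block equals $\beta$, it is the only block that is a beacon. Every $\chi_b(u,v)$ is zero because $u,v\notin Z$. So rule 1 gives $c$ to profile $a$ and $c+1$ to every other profile. This proves condition (2) of Definition 5.

Now let the block equal $w\in\langle y,\beta\rangle\setminus\{y,\beta\}$. Then $w$ is not a beacon, $\langle w,\beta\rangle\subseteq\langle y,\beta\rangle$, and $w$ is closer to $\beta$ than $y$ is. Hence $\delta_a(w)<d$. The earlier blocks of $c$ have not changed, so $c$ is inside. The blocks of the other classes have not changed either, so no class is stuck and no class smaller than $c$ is inside. Rule 3 therefore gives $c$ to profile $a$. This completes condition (1), and $H$ is a witness.

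**Sparsity.** Fix $(a,z)$ again.

- Some block is a beacon with probability at most $kh2^{-11h}\le k4^{-h}$.
- The probability that $u\in Z$ or $v\in Z$ is at most $2\cdot2^{m-t}=4^{-h}$.
- By independence of the beacon systems, a given class is stuck with probability at most $4^{-h}$.
- For the same reason, a given class is inside with probability at most
$$\sum_{j<h}4^{-j}\,\frac{32d}{\ell_j}=32\cdot4^{-h}\sum_{j<h}2^{-j}\le64\cdot4^{-h}.$$

The total is at most $(66k+1)4^{-h}\le67k\,4^{-h}$. For every $\kappa$ and $\mu$, this also bounds the expectation of $\mathrm{dist}_\mu(\kappa,\kappa^\omega)$. Proposition 5 now gives the bound on $\Delta_k(m,r)$. ∎

The repaired classifier makes at most one call to $\kappa$. To evaluate the mask, it suffices to test the sets $R_a$ and to inspect at most $(2e\,4^h)^d$ points per block. Since $hd\le m+12h$ and $4^h\le r$, this takes time $2^{O(m)}r^{O(1)}$, given the list of profiles and the outcome of the random choices.

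## 6 Lower Bounds

### 6.1 Existential fairness

In this subsection $m\ge2$, $r\ge0$ and $n=m+r$. Put
$$V(D)=\sum_{i<D}2^i\binom ni,$$
and let $D$ be the largest integer with $V(D)\le2^{m-2}$. Since $V(1)=1$ and $V(n+1)=3^n$, we have $1\le D\le n$.

We use two feature spaces. The first has only $m$ boolean linked features. The second has only one protected feature. Each has free features $z_1,\dots,z_r$ and exactly $2^m$ profiles.

**Example 3.** The linked features are $a_1,\dots,a_m$. For each $i<j$ there is a protected feature $p_{ij}$, with the constraint $p_{ij}\equiv a_i\oplus a_j$. Instances correspond to points $(a,z)\in\{0,1\}^n$. Let $\kappa$ be the parity of these $n$ bits.

**Example 4.** Let $m\ge3$ and $M=2^m$. The linked features are $e_1,\dots,e_{M-1}$, of which at most one is true. The protected feature satisfies $p\equiv e_1\vee\dots\vee e_{M-1}$. Write an instance as $(i,z)$, where $i$ is the index of the true linked feature, or $0$ if there is none. Let $\kappa(i,z)=(i+z_1+\dots+z_r)\bmod2$.

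Both classifiers satisfy FTU.

**Proposition 8.** *In Examples 3 and 4, every existentially fair classifier $\kappa'$, with any number of classes, differs from $\kappa$ on at least a fraction $D/(16n)$ of the instances.*

*Proof.* Call an instance *changed* if $\kappa'$ and $\kappa$ differ on it. Let $\varepsilon$ be the fraction of changed instances. In Example 3, two instances are *neighbours* if they differ in one of the $n$ bits. In Example 4, they are neighbours if they have the same profile and differ in one free feature. In both cases, an instance has at most $n$ neighbours and $\kappa$ gives neighbours different classes.

Call an instance *costly* if it is changed or has at least $D$ neighbours in its own $\kappa'$-class. An unchanged costly instance has at least $D$ changed neighbours. By double counting, the fraction of costly instances is at most $\varepsilon+\varepsilon n/D\le2\varepsilon n/D$. It therefore suffices to show that, for each $z$, at least one eighth of the instances with free part $z$ are costly.

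*Example 3.* The coverage of a fair set $S$ is a subcube of $\{0,1\}^n$ of dimension $n-|S|$. Suppose that $(a,z)$ and $(b,z)$ have the same $\kappa'$-class, and that $S$ is a fair PI-explanation of both, with coverages $Q$ and $Q'$. We claim that $Q=Q'$.

If not, the set $J=\{i:\text{the feature }a_i\text{ is in }S\text{ and }a_i\ne b_i\}$ is non-empty. Remove from $S$ the linked features indexed by $J$, and add all $p_{ij}$ with $i,j\in J$ and $i<j$. The added features determine the bits in $J$ up to flipping all of them together. So the new set has coverage exactly $Q\cup Q'$ at $(a,z)$. It is a weak AXp strictly subsuming $S$, contrary to Proposition 1(2).

Thus a given class and a given $S$ account for at most $2^{n-|S|}$ instances with free part $z$. An instance that is not costly has class 0 or 1, and has a fair PI-explanation $S$ with $n-|S|<D$. There are at most $2V(D)\le2^{m-1}$ such instances. Hence at least half of the instances with free part $z$ are costly.

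*Example 4.* Choose $c\in\{0,1\}$ different from $\kappa'(0,z)$. At least $M/2-1$ profiles $i\ge1$ satisfy $\kappa(i,z)=c$. Consider one for which $(i,z)$ is not costly, and let $S$ be a fair PI-explanation of it.

We must have $e_i\in S$, since otherwise $S$ covers $(0,z)$. So $S$ has coverage $\{i\}\times H_i$ for some subcube $H_i\ni z$ of dimension less than $D$.

These subcubes are distinct. Indeed, suppose $H_i=H_j$ with $i\ne j$. Take $p$, all $e_l$ with $l\notin\{i,j\}$, and the coordinates fixed by $H_i$. This set has coverage $\{i,j\}\times H_i$. It is a weak AXp strictly subsuming $S$, again contrary to Proposition 1(2).

At most $V(D)\le M/4$ subcubes through $z$ have dimension less than $D$. So at least $M/4-1\ge M/8$ instances with free part $z$ are costly. ∎

### 6.2 Universal fairness

Free features do not bring universal fairness closer to FTU in the worst case.

**Proposition 9.** *In Example 1, every universally fair classifier $\kappa'$ differs from $p$ on at least half of the instances.*

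*Proof.* Otherwise there is a $z$ for which at most one of the four decisions is changed. Let $a$ be the profile complementary to the changed one, or any profile if none is changed. Flipping either $a_1$ or $a_2$ at $(a,z)$ then changes the value of $\kappa'$. So every fair weak AXp of this decision contains both $a_1$ and $a_2$.

Take a PI-explanation of the decision, which is fair by assumption. Replacing $a_2$ by $p$ preserves its coverage. By Proposition 1(2), the resulting set contains a PI-explanation. That explanation lacks $a_2$ and so is not fair, a contradiction. ∎

For two classes this is the largest possible distance, since one of the two constant classifiers is always within $1/2$.

## 7 The Price of Existential Fairness

The bounds of Sections 5 and 6 match over the whole range of parameters.

**Theorem 1.** *For every fixed $k\ge2$, uniformly in $m\ge2$ and $r\ge0$,*
$$\Delta_k(m,r)=\Theta\!\left(\frac1{m+r}\Big(1+\frac m{\log(2+r/m)}\Big)\right).$$
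*The lower bound holds for the uniform distribution. It is attained by a space with $m$ boolean linked features, and also by an $(m,r)$-space with a single boolean protected feature.*

*Proof.* Put $n=m+r$ and $L=\log(2+r/m)\ge1$.

*Upper bound.* If $r\le m$, the stated expression is bounded below by a positive constant, and $\Delta_k\le1$. Suppose that $r>m$. Let $g\ge1$ be the least integer such that (1) fails for $h=g$. Then $\Delta_k(m,r)\le67k\,4^{1-g}$. This is trivial for $g=1$, and otherwise follows from Proposition 7 with $h=g-1$.

The failure of (1) gives $r/m<84k\,4^g$, so $L=O(g)$. It also gives
$$4^{-g}<\frac{7k\,(m/g+12)}{r}=O\Big(\frac{1+m/L}{n}\Big).$$

*Lower bound.* By Proposition 8, it suffices to show that $D=\Omega(1+m/L)$. The maximality of $D$ and the standard bound $\sum_{i\le D}\binom ni\le(en/D)^D$ give
$$2^m<4V(D+1)\le4\,(2en/D)^D\le(8en/D)^D.$$
Put $\tau=D/m$ and take logarithms to obtain
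$$1<\tau\log(8en/m)+\tau\log(1/\tau).$$
We have $\tau\log(1/\tau)<0.6$ for all $\tau>0$, and $\log(8en/m)\le6L$. Hence $D\ge m/(15L)$. Since also $D\ge1$, the claim follows.

Example 3 has $m$ boolean linked features. A single protected feature is used by Example 4 when $m\ge3$, and by Example 3 when $m=2$. ∎

In particular, the price is $\Theta(1/r)$ when $m=O(\log r)$, and it is bounded away from zero when $r=O(m)$. It tends to zero if and only if $r/m\to\infty$.

Since the upper bounds hold for every distribution, they also apply to disparities between groups.

**Corollary 1.** *In an $(m,r)$-space, let $p$ be a boolean protected feature. Let $\mu_0$ and $\mu_1$ be distributions on the instances with $p=0$ and $p=1$ respectively. For a two-class classifier, define $\mathrm{gap}(\kappa)=\mu_1(\kappa=1)-\mu_0(\kappa=1)$.*

1. *For every FTU classifier $\kappa$, some existentially fair $\kappa'$ satisfies $|\mathrm{gap}(\kappa')-\mathrm{gap}(\kappa)|\le2\Delta_2(m,r)$.*
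2. *If $p$ is determined by the unprotected features and $r\ge6(2m+t)$ for an integer $t\ge1$, then some existentially fair classifier has gap at least $1-2^{1-t}$.*

*Proof.* For $\mu=(\mu_0+\mu_1)/2$ we have $|\mathrm{gap}(\kappa')-\mathrm{gap}(\kappa)|\le2\,\mathrm{dist}_\mu(\kappa,\kappa')$. This gives (1). For (2), apply Proposition 4 to $\kappa=p$, whose gap is 1. ∎

## 8 Discussion

For the designer of a classifier, Theorem 1 says that existential fairness costs little accuracy when free features are plentiful. It can also be obtained by construction. One safe mask repairs every FTU classifier, so there is no need to solve the verification problem, which [5] places in $\Pi_4^{\mathrm P}$.

For an auditor, the same fact limits what a proof of existential fairness establishes. Any bound on group disparity that holds for all existentially fair classifiers already holds for all FTU classifiers, up to an additive $2\Delta_2(m,r)$. This bears on the question, raised in [5], of whether existential fairness suffices or universal fairness should be required. In Example 1, the former is achieved by reversing four decisions, whereas the latter requires reversing half of them.

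Sonna and Grastien [9] propose a different requirement: each decision should have an explanation that covers more than one protected group. This also withstands Example 1. At the instance found in the proof of Proposition 9, every weak AXp covers just one group, so half of the decisions must again be changed.

Our general upper bound is asymptotic, and we have not optimised the large constants in Proposition 7. Example 1 and Proposition 4 already apply with tens of free features. All our repairs need unconstrained boolean features. We do not know the price when there are only a few protected features, all combinations of the boolean unprotected features are possible, and every one of them is linked.

## 9 Conclusion

We have determined, up to a constant factor, the worst-case distance from fairness through unawareness to existential fairness. It vanishes exactly when the free features greatly outnumber the bits needed to describe a profile. In that regime, every FTU classifier, however discriminatory, is close to one whose decisions all have fair prime-implicant explanations. It remains to find the exact dependence on the number of classes, and the corresponding rate for unconstrained features with larger domains.
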